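# A Short Proof of the Adversarial Rademacher Complexity Bounds for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who perturbs the inputs of a classifier can make generalization harder. Yin, Ramchandran and Bartlett quantified this for binary linear classifiers under $\ell_\infty$ attacks. They showed that the adversarial Rademacher complexity is at least the natural one, and that up to a constant factor it equals the natural one plus a dimension-dependent term. We give a shorter, self-contained proof of their theorem. The complexity is written as the expected maximum of an absolute value plus a penalty. One lower bound follows because the absolute value is nonnegative, and the other because the penalty has mean zero at a maximizer of the absolute value. We also give short proofs of their multi-class margin bound and their lower bound for ReLU networks.

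## 1 Introduction

Small, carefully chosen changes to an input can alter the prediction of an accurate classifier [11]. A common defense is *adversarial training* [8], in which the learner solves

$$
\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\ \max_{\|\mathbf x_i'-\mathbf x_i\|_\infty\le\epsilon}\ell(f(\mathbf x_i'),y_i).
$$

The gap between this objective and its population version is controlled by the Rademacher complexity of the worst-case losses.

Yin, Ramchandran and Bartlett [13] studied this gap for linear classifiers whose weights lie in an $\ell_p$ ball of radius $W$. Their main theorem says that, up to a constant factor, the attack adds $\epsilon Wd^{1/q}/\sqrt n$ to the Rademacher complexity of the margins. Here $d$ is the dimension and $q$ is conjugate to $p$. The theorem also says that the attack never lowers this complexity.

In this paper, we read the entire theorem off one expression. For a random vector $\mathbf u$ and a random scalar $s$, both linear in the Rademacher signs, the adversarial complexity equals

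$$
\frac1n\,\mathbb E\max_{\|\mathbf w\|_p\le W}\Big(|\langle\mathbf w,\mathbf u\rangle|+\epsilon s\|\mathbf w\|_1\Big).
$$

Inserting the absolute value costs nothing, because the ball is symmetric. It makes the first term nonnegative and even in the signs, and each of these two properties gives one of the lower bounds.

### 1.1 Our Contributions

- For binary linear classifiers, we prove the main theorem of [13] at full strength, with explicit constants. Hölder's inequality is the only outside tool.
- We reprove the other two statements labeled as main results in [13]: the multi-class margin bound, with its stated constants, and the lower bound for ReLU networks, for all depths and widths. The binary proof does not depend on either.

The results are due to [13], and our contribution is the proofs.

### 1.2 Notation

We write $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$, and $\mathbb 1(A)$ for the indicator of $A$. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. The set $\mathbb B^\infty_{\mathbf x}(\epsilon)$ is the closed $\ell_\infty$ ball of radius $\epsilon\ge0$ around $\mathbf x$. The spectral and Frobenius norms are $\|\cdot\|_\sigma$ and $\|\cdot\|_F$. Theorem numbers in [13] refer to its arXiv version.

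### 1.3 Organization

Section 2 compares our argument with earlier ones, and Section 3 gives the definitions. Sections 4 and 5 state the results for linear classifiers and neural networks, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Related Work

The closest work is that of Awasthi, Frank and Mohri [1, Theorem 4 and Section 3.3]. Their proof, which also covers $\ell_r$ attacks, is the simplest earlier one that we know. It uses the same two symmetries as ours, $\mathbf w\mapsto-\mathbf w$ and $\boldsymbol\sigma\mapsto-\boldsymbol\sigma$. We compare the two proofs step by step.

- They use two symmetrization arguments to obtain three representations of the complexity, with different signs on the two terms. We use one representation.
- For the dimension-dependent lower bound, they average two representations and apply subadditivity of the supremum. Here that step is the inequality $|t|\ge0$, which holds for each sign vector separately.
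- For the comparison with the natural complexity, they average a second pair and apply subadditivity again. We evaluate the objective at one point.
- The upper bound is proved as in their paper. Their two lemmas on the size of the penalty correspond to two uses of Hölder's inequality, both written out in our proof.

We now turn to other work.

**The original proof.** The argument in [13] first solves the maximization over $\mathbf w$, and then applies the triangle inequality, a sign flip and Khintchine's inequality. In the notation of Appendix A, the maximum is taken there to be $W\|\mathbf u+\epsilon s\operatorname{sgn}(\mathbf u)\|_q$. This can be too large, since a coordinate with $|u_j|+\epsilon s<0$ should receive weight zero. For example, when $n=d=W=x_1=y_1=1$ and $\epsilon=3$, the formula gives complexity $3$, while the true value is $2$. The theorem is unaffected, and neither the proof in [1] nor ours needs a closed form.

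**Borrowed ingredients.** The worst-case margin of a linear function is standard; see [3]. The factor $1/2$ in the upper bound appears in Khim and Loh [5] and in [1]. Bounding a first moment from below by the second and fourth moments is Littlewood's argument [7]. Our multi-class proof follows the scheme of Koltchinskii and Panchenko [6], as presented in [9]. Writing a linear function as a difference of two ReLUs to get a lower bound is an idea of Bartlett, Foster and Telgarsky [2].

**Extensions.** Xiao, Fan, Sun and Luo [12] bound the adversarial complexity of deep networks, and derive their lower bound from the linear case. Deng et al. [4] study a similar comparison in domain adaptation.

## 3 Problem Setup

Fix a sample $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $\mathbf x_i\in\mathbb R^d$, and let $\boldsymbol\sigma$ be uniform on $\{-1,+1\}^n$. All expectations are over $\boldsymbol\sigma$. A class $\mathcal H$ of real-valued functions has empirical Rademacher complexity

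$$
\mathfrak R_{\mathcal S}(\mathcal H)=\frac1n\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i h(\mathbf x_i,y_i).
$$

We recall two standard facts, which we use only for the multi-class bound.

**Fact 1** ([9, Theorem 3.1 and Lemma 4.2], applied to the ramp loss). *Fix $\gamma>0$ and $\delta\in(0,1)$, and draw $\mathcal S$ i.i.d. from a distribution $\mathcal D$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathbb P_{\mathcal D}\{h(\mathbf x,y)\le0\}\le\frac1n\sum_{i=1}^n\mathbb 1\big(h(\mathbf x_i,y_i)\le\gamma\big)+\frac2\gamma\mathfrak R_{\mathcal S}(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

**Fact 2** ([9, Lemma 8.1]). *For any sample and any classes $\mathcal H_1,\dots,\mathcal H_m$,*

$$
\mathfrak R_{\mathcal S}\big(\{\max(h_1,\dots,h_m):h_j\in\mathcal H_j\}\big)\le\sum_{j=1}^m\mathfrak R_{\mathcal S}(\mathcal H_j).
$$

## 4 Linear Classifiers

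### 4.1 Binary Classification

Let the labels lie in $\{-1,+1\}$. The natural and adversarial classes are

$$
\mathcal F=\{\mathbf x\mapsto\langle\mathbf w,\mathbf x\rangle:\|\mathbf w\|_p\le W\},\qquad
\widetilde{\mathcal F}=\Big\{(\mathbf x,y)\mapsto\min_{\mathbf x'\in\mathbb B^\infty_{\mathbf x}(\epsilon)}y\langle\mathbf w,\mathbf x'\rangle:\|\mathbf w\|_p\le W\Big\}.
$$

**Theorem 1 (Main Result 1;** [13, Theorem 2]**).** *For every sample and every $p\in[1,\infty]$,*

$$
\max\Big\{\mathfrak R_{\mathcal S}(\mathcal F),\ \frac{1}{2\sqrt3}\cdot\frac{\epsilon Wd^{1/q}}{\sqrt n}\Big\}\ \le\ \mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\ \le\ \mathfrak R_{\mathcal S}(\mathcal F)+\frac12\cdot\frac{\epsilon Wd^{1/q}}{\sqrt n}.
$$

The proof is in Appendix A. The statement in [13] has an unspecified universal constant on the left and the constant $1$ on the right, so Theorem 1 contains it.

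The proof also applies to an attack measured in any other norm. One replaces $\|\mathbf w\|_1$ by the dual norm, and $Wd^{1/q}$ by the maximum of that norm over the weight ball. If one quotes the sharp inequality $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/2}$ [10] in place of our moment estimate, the constant on the left becomes $1/(2\sqrt2)$, as in [1].

### 4.2 Multi-class Classification

Let the labels lie in $[K]$, where $K\ge2$. A matrix $\mathbf W$ with rows $\mathbf w_1,\dots,\mathbf w_K$ predicts a class $k$ that maximizes $\langle\mathbf w_k,\mathbf x\rangle$. Its worst-case margin is

$$
\begin{aligned}
m_{\mathbf W}(\mathbf x,y)&=\min_{k\ne y}\ \min_{\mathbf x'\in\mathbb B^\infty_{\mathbf x}(\epsilon)}\langle\mathbf w_y-\mathbf w_k,\mathbf x'\rangle\\
&=\langle\mathbf w_y,\mathbf x\rangle-\max_{k\ne y}\big(\langle\mathbf w_k,\mathbf x\rangle+\epsilon\|\mathbf w_k-\mathbf w_y\|_1\big).
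\end{aligned}\tag{1}
$$

For $y\in[K]$, put $\mathbf u_y=\sum_{i:y_i=y}\sigma_i\mathbf x_i$.

**Theorem 2 (Main Result 2;** [13, Theorem 4]**).** *Fix $\gamma,W>0$ and $\delta\in(0,1)$, and draw $\mathcal S$ i.i.d. from $\mathcal D$. With probability at least $1-\delta$, every $\mathbf W$ with $\max_k\|\mathbf w_k\|_p\le W$ satisfies*

$$
\begin{aligned}
&\mathbb P_{\mathcal D}\Big\{\exists\,\mathbf x'\in\mathbb B^\infty_{\mathbf x}(\epsilon):\ y\ne\arg\max_k\langle\mathbf w_k,\mathbf x'\rangle\Big\}\le\frac1n\sum_{i=1}^n\mathbb 1\big(m_{\mathbf W}(\mathbf x_i,y_i)\le\gamma\big)\\
&\qquad+\frac{2WK}{\gamma}\bigg[\frac{\epsilon\sqrt K\,d^{1/q}}{\sqrt n}+\frac1n\sum_{y=1}^K\mathbb E\|\mathbf u_y\|_q\bigg]+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{aligned}
$$

The proof is in Appendix B. The argument in [13] bounds the complexity of the loss class by the middle term, which is then doubled on passing to the risk. Keeping $\langle\mathbf w_y,\mathbf x\rangle$ outside the maximum in (1), and using that the penalty is nonnegative, gives the constant as stated.

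## 5 Neural Networks

We return to labels in $\{-1,+1\}$. Let $\rho(t)=t_+$ act coordinatewise. Fix a depth $L\ge1$ and positive widths $d_0=d,\,d_1,\dots,d_L=1$. For $\mathbf W_h\in\mathbb R^{d_h\times d_{h-1}}$, put

$$
f_{\mathbf W}(\mathbf x)=\mathbf W_L\rho(\cdots\rho(\mathbf W_1\mathbf x)\cdots),\qquad
\widetilde{\mathcal N}=\Big\{(\mathbf x,y)\mapsto\min_{\mathbf x'\in\mathbb B^\infty_{\mathbf x}(\epsilon)}yf_{\mathbf W}(\mathbf x'):\ \prod_{h=1}^L\|\mathbf W_h\|_\sigma\le r\Big\}.
$$

Let $\mathbf X$ be the matrix with columns $\mathbf x_1,\dots,\mathbf x_n$.

**Theorem 3 (Main Result 3;** [13, Theorem 6]**).** *For every sample,*

$$
\mathfrak R_{\mathcal S}(\widetilde{\mathcal N})\ge\frac{r}{6\sqrt3}\bigg(\frac{\|\mathbf X\|_F}{n}+\epsilon\sqrt{\frac dn}\bigg).
$$

The proof is in Appendix C. It uses only one unit in each layer.

## 6 Conclusions

Once the data term is written as an absolute value, each of the three inequalities in the binary theorem takes one step: maximize the two terms separately, drop the data term, or evaluate at its maximizer. All that remains is to estimate the mean absolute value of a sum of $n$ random signs. The multi-class and neural network bounds likewise require no closed form for the maximum.

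## Appendix A. Proof of Theorem 1

Put $\mathbf u=\sum_i\sigma_iy_i\mathbf x_i$, $s=-\sum_i\sigma_i$ and $D=\epsilon Wd^{1/q}$. All maxima are over $\|\mathbf w\|_p\le W$.

Minimizing coordinate by coordinate, the worst-case margin is $y\langle\mathbf w,\mathbf x\rangle-\epsilon\|\mathbf w\|_1$. Since $\mathbf w$ and $-\mathbf w$ are both feasible and have the same $\ell_1$ norm,

$$
n\,\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})=\mathbb E\max_{\mathbf w}\Big(|\langle\mathbf w,\mathbf u\rangle|+\epsilon s\|\mathbf w\|_1\Big).\tag{2}
$$

The first term alone has expected maximum $n\,\mathfrak R_{\mathcal S}(\mathcal F)$, because the $\sigma_iy_i$ are independent uniform signs. The second alone has maximum $Ds_+$, because $0\le\epsilon\|\mathbf w\|_1\le D$ by Hölder's inequality, with the two ends attained at $\mathbf 0$ and $Wd^{-1/p}(1,\dots,1)$. We now bound (2) in three ways.

- *Maximize the terms separately.* This shows that (2) is at most $n\,\mathfrak R_{\mathcal S}(\mathcal F)+D\,\mathbb Es_+$.
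- *Drop the first term,* which is nonnegative. This shows that (2) is at least $D\,\mathbb Es_+$.
- *Evaluate at a maximizer of the first term.* That term is the same for $\boldsymbol\sigma$ and $-\boldsymbol\sigma$, so we choose the same maximizer for both. The second term is then odd in $\boldsymbol\sigma$ and has mean zero. Hence (2) is at least $n\,\mathfrak R_{\mathcal S}(\mathcal F)$.

Finally, $\mathbb Es^2=n$ and $\mathbb Es^4=3n^2-2n$, so Hölder's inequality gives

$$
\sqrt{n/3}\ \le\ \frac{(\mathbb Es^2)^{3/2}}{(\mathbb Es^4)^{1/2}}\ \le\ \mathbb E|s|\ \le\ \sqrt n.\tag{3}
$$

Since $\mathbb Es_+=\frac12\mathbb E|s|$, dividing by $n$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Let $\mathcal M=\{m_{\mathbf W}:\max_k\|\mathbf w_k\|_p\le W\}$, let $n_y$ be the number of examples with label $y$, and keep $D=\epsilon Wd^{1/q}$. For $k\ne y$, put

$$
g_{y,k}(\mathbf x)=\langle\mathbf w_k,\mathbf x\rangle+\epsilon\|\mathbf w_k-\mathbf w_y\|_1.
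$$

The second term lies in $[0,2D]$ and does not depend on $\mathbf x$. Maximizing the terms separately and using the upper bound in (3), we get

$$
\mathbb E\sup_{\mathbf W}\sum_{i:y_i=y}\sigma_ig_{y,k}(\mathbf x_i)\le W\,\mathbb E\|\mathbf u_y\|_q+2D\,\mathbb E\Big(\sum_{i:y_i=y}\sigma_i\Big)_+\le W\,\mathbb E\|\mathbf u_y\|_q+D\sqrt{n_y}.\tag{4}
$$

Splitting the sample by label and using (1) gives

$$
\begin{aligned}
n\,\mathfrak R_{\mathcal S}(\mathcal M)
&\le\sum_{y=1}^K\Big(W\,\mathbb E\|\mathbf u_y\|_q+\mathbb E\sup_{\mathbf W}\sum_{i:y_i=y}(-\sigma_i)\max_{k\ne y}g_{y,k}(\mathbf x_i)\Big)\\
&\le\sum_{y=1}^K\Big(KW\,\mathbb E\|\mathbf u_y\|_q+(K-1)D\sqrt{n_y}\Big)\\
&\le KW\sum_{y=1}^K\mathbb E\|\mathbf u_y\|_q+KD\sqrt{Kn}.
\end{aligned}
$$

The second line applies Fact 2 on each nonempty subsample, noting that $-\boldsymbol\sigma$ has the law of $\boldsymbol\sigma$, and then (4). The third line is the Cauchy–Schwarz inequality.

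However ties are broken, a successful attack at $(\mathbf x,y)$ forces $m_{\mathbf W}(\mathbf x,y)\le0$. Fact 1 with $\mathcal H=\mathcal M$ now gives the theorem. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal F$ and $\widetilde{\mathcal F}$ be the classes of Section 4.1 with $p=2$ and $W=r$. We first show that

$$
\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\le2\,\mathfrak R_{\mathcal S}(\widetilde{\mathcal N}).\tag{5}
$$

For $L=1$ the two classes coincide, so let $L\ge2$. For $\|\mathbf w\|_2\le r$, both functions $f_\pm(\mathbf x)=\pm\rho(\pm\langle\mathbf w,\mathbf x\rangle)$ are admissible networks. To see this, put $\pm\mathbf w^\top$ in the first row of $\mathbf W_1$. In position $(1,1)$, put $1$ in each intermediate matrix and $\pm1$ in $\mathbf W_L$. Set all other entries to zero. The product of the spectral norms is then $\|\mathbf w\|_2$.

The functions $f_+$ and $f_-$ are nondecreasing in $\langle\mathbf w,\mathbf x\rangle$, and they sum to it. A point of $\mathbb B^\infty_{\mathbf x}(\epsilon)$ that minimizes $y\langle\mathbf w,\cdot\rangle$ therefore minimizes $yf_+$ and $yf_-$ too. Thus every member of $\widetilde{\mathcal F}$ is a sum of two members of $\widetilde{\mathcal N}$, which proves (5).

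Next, put $Z=\|\sum_i\sigma_i\mathbf x_i\|_2$, so that $\mathfrak R_{\mathcal S}(\mathcal F)=r\,\mathbb EZ/n$. We have

$$
\mathbb EZ^2=\|\mathbf X\|_F^2,\qquad \mathbb EZ^4=\|\mathbf X\|_F^4+4\sum_{i<j}\langle\mathbf x_i,\mathbf x_j\rangle^2\le3\|\mathbf X\|_F^4.
$$

As in (3), this gives $\mathbb EZ\ge\|\mathbf X\|_F/\sqrt3$. By Theorem 1 and the inequality $\max\{a,b/2\}\ge(a+b)/3$,

$$
\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\ge\frac r{\sqrt3}\max\bigg\{\frac{\|\mathbf X\|_F}{n},\ \frac\epsilon2\sqrt{\frac dn}\bigg\}\ge\frac r{3\sqrt3}\bigg(\frac{\|\mathbf X\|_F}{n}+\epsilon\sqrt{\frac dn}\bigg).
$$

Together with (5), this proves the theorem. ∎
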